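# The mean residual life, Cramér–von Mises and integrated distribution function tests of exponentiality: an exact identity and their joint limit law

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the mean residual life test of Baringhaus and Henze (2008) is related to the integrated distribution function test of Klar (2001). For every sample, the first statistic equals a weighted Cramér–von Mises statistic plus a multiple of the second. We determine the joint limiting null distribution of the three statistics for every tuning parameter. Its Fredholm determinant is the Bessel series of the mean residual life test, with the $k$-th term multiplied by the $k$-th Wilson polynomial. This solves the eigenvalue problem for Klar's test, which so far had only been treated numerically, and gives exact lower tail asymptotics for a one-parameter family containing the other two tests. In terms of local approximate Bahadur efficiency, the mean residual life test is never the worst of the three.

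## 1 Introduction

We study three families of tests for exponentiality that have been treated separately in the literature. Let $X_1,X_2,\ldots$ be positive, independent and identically distributed (iid.) random variables. The hypothesis $H_0$ is that their law is exponential with unspecified scale. Put $Y_j=X_j/\overline X_n$, where $\overline X_n$ is the sample mean, and let $F_n$ be the empirical distribution function of $Y_1,\ldots,Y_n$. For $y\ge0$ write
$$z_n(y)=\frac1n\sum_{j=1}^n(Y_j-y-1)\mathbf 1\{Y_j>y\},\qquad r_n(y)=\frac1n\sum_{j=1}^n(Y_j-y)_+-e^{-y}.$$

Fix a tuning parameter $a>-1$, and throughout put
$$b=1+a,\qquad \nu=1/b.$$
Let $\|\cdot\|$ be the norm of $\mathbb H_a=L^2([0,\infty),e^{-ay}\,\mathrm dy)$. With $F_0(y)=1-e^{-y}$, the three statistics are
$$T_{n,a}=n\|z_n\|^2,\qquad C_{n,a}=n\|F_n-F_0\|^2,\qquad K_{n,a}=n\|r_n\|^2 .$$

The first is the mean residual life statistic of Baringhaus and Henze (2000, 2008), in the form given by Ebner (2022). The eigenvalues that determine its null limit are known in terms of zeros of the Bessel function $J_\nu$.

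The second is a weighted Cramér–von Mises statistic with estimated scale, and $a=1$ is the classical case. Its covariance is a rank-one perturbation of a known kernel, so the method of Darling (1955) applies. Numerical eigenvalues for $a=1$ are given by Stephens (1976).

The third is, up to a constant factor, the statistic of Klar (2001). Eigenvalue problems for integrated empirical processes have been solved for simple hypotheses, see Henze and Nikitin (2000). For Klar's statistic, Ebner (2022, Section 5) saw little hope of a solution. The best result we know of is the Rayleigh–Ritz approximation of the two largest eigenvalues, for three values of $a$, by Ebner, Jiménez-Gamero and Milošević (2024).

Ebner (2022, Remark 1.1) observes that $T_{n,a}$ and $K_{n,a}$ are constructed in similar ways. We ask whether there is an exact relation between them, and what their joint distribution is. The first question has an elementary answer, which we have not found in the literature. Define
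$$\mathcal Vf(y)=\int_0^ye^{-(y-u)}f(u)\,\mathrm du,\qquad f\in\mathbb H_a .$$

**Theorem 1.1.** *For every $n$ and every sample we have $r_n=\mathcal Vz_n$, and*
$$T_{n,a}=C_{n,a}+(1+a)K_{n,a},\qquad K_{n,a}\le\frac4{(a+2)^2}\,T_{n,a}. \tag{1}$$

*Proof.* The function $r_n$ is absolutely continuous with $r_n'=F_n-F_0$, so $z_n=r_n+r_n'$ almost everywhere. Since the $Y_j$ have mean one, $r_n(0)=0$. Hence $r_n=\mathcal Vz_n$.

For large $y$ we have $r_n(y)=-e^{-y}$. Integration by parts therefore gives $2\langle r_n,r_n'\rangle=a\|r_n\|^2$, and expanding $\|r_n+r_n'\|^2$ yields the identity.

Finally, $e^{-ay/2}\mathcal Vf(y)$ is the convolution of $e^{-ay/2}f(y)$ with $e^{-(1+a/2)y}\mathbf 1\{y>0\}$. The Fourier transform of the latter has squared modulus $((1+a/2)^2+\omega^2)^{-1}$. By Plancherel's theorem,
$$\|\mathcal Vf\|<\frac2{a+2}\|f\|,\qquad f\ne0, \tag{2}$$
which proves the inequality. ∎

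**Remark 1.2.**

1. For $a=1$ we obtain $C_{n,1}\le T_{n,1}\le9\,C_{n,1}$ for every sample.

2. The constant in (2) is sharp. Let $0\neq\varphi\in C_c^\infty(0,\infty)$, $\ell>0$ and $\rho(y)=e^{ay/2}\varphi(y/\ell)$. Then $\rho=\mathcal V(\rho+\rho')$ and
$$\frac{\|\rho+\rho'\|^2}{\|\rho\|^2}=\frac{(a+2)^2}4+\frac1{\ell^{2}}\,\frac{\int\varphi'^2}{\int\varphi^2}. \tag{3}$$

Section 2 contains the main result, a closed formula for the joint limiting Laplace transform. Section 3 derives eigenvalues, eigenfunctions and lower tail probabilities from it. Section 4 compares the efficiencies of the three tests, and Section 5 lists open questions. The numerical values are illustrations and are not used in any proof.

## 2 Joint limiting distribution under the null hypothesis

By scale invariance we may assume that the $X_j$ are standard exponential. Let $W$ be a standard Brownian motion and put
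$$Z(y)=e^{-y}\int_0^ye^{u/2}\,\mathrm dW_u,\qquad R(y)=\mathcal VZ(y)=e^{-y}\int_0^y(y-u)e^{u/2}\,\mathrm dW_u .$$
The covariance kernel of $Z$ is $k_0(x,y)=e^{-\max(x,y)}-e^{-x-y}$. We write $\mathcal K$ for its covariance operator on $\mathbb H_a$, and set
$$T_a=\|Z\|^2,\qquad K_a=\|R\|^2,\qquad C_a=T_a-bK_a .$$

**Lemma 2.1.** *As $n\to\infty$, the vector $(T_{n,a},C_{n,a},K_{n,a})$ converges in distribution to $(T_a,C_a,K_a)$.*

*Proof.* We use the decomposition in Ebner (2022, Section 2). We have $\sqrt n\,z_n(y)=Z_n(\overline X_ny)/\overline X_n$, where
$$Z_n(x)=\frac1{\sqrt n}\sum_{j=1}^n\big[(X_j-x-1)\mathbf 1\{X_j>x\}-(X_j-1)e^{-x}\big]-\frac{\overline X_n-1}{\sqrt n}\sum_{j=1}^n\big[\mathbf 1\{X_j>x\}-e^{-x}\big].$$
In both sums the terms are centred and iid. with covariance kernel $k_0$. Fix $a'\in(-1,a)$. Since $k_0(x,x)\le e^{-x}$, the Hilbert space central limit theorem shows that $Z_n$ converges in distribution to $Z$ in $\mathbb H_{a'}$.

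For $\theta$ near $1$, the dilations $f\mapsto f(\theta\,\cdot)$ are uniformly bounded from $\mathbb H_{a'}$ to $\mathbb H_a$. They are continuous in $\theta$ on the dense set of continuous functions with compact support, and hence jointly continuous in $(\theta,f)$. Thus $\sqrt n\,z_n$ converges in distribution to $Z$ in $\mathbb H_a$. The claim follows from Theorem 1.1 and the continuity of $\mathcal V$. ∎

We next recall the Wilson (1980) polynomials with all four parameters equal to $h=(1+\nu)/2$. With $(x)_j$ denoting the rising factorial and $\kappa^2=h^2+\xi$, put
$$p_k(\xi)={}_4F_3\left(\begin{matrix}-k,\ k+2\nu+1,\ h+\kappa,\ h-\kappa\\ 2h,\ 2h,\ 2h\end{matrix};1\right)=\sum_{j=0}^k\binom kj\frac{(k+2\nu+1)_j}{(1+\nu)_j^3}\prod_{i=0}^{j-1}\big(\xi-i(i+1+\nu)\big).$$
We use two standard facts from Koekoek, Lesky and Swarttouw (2010, Section 9.1). First, the $p_k$ are determined by $p_0=1$ and, for $k\ge0$,
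$$(k+1+2\nu)(k+1+\nu)^2(p_{k+1}-p_k)=k(k+\nu)^2(p_k-p_{k-1})+2\xi(2k+1+2\nu)p_k . \tag{4}$$
Second, for $|w|<1$,
$$\sum_{k=0}^\infty\frac{(2h)_k}{k!}p_k(\xi)w^k={}_2F_1(h+\kappa,h+\kappa;2h;w)\;{}_2F_1(h-\kappa,h-\kappa;2h;w). \tag{5}$$

Let $\mathcal B=\mathcal K^{1/2}\mathcal V^*\mathcal V\mathcal K^{1/2}$. Both $\mathcal K$ and $\mathcal B$ are of trace class, so
$$\mathcal D_a(s,t)=\det(I+s\mathcal K+t\mathcal B)$$
is an entire function on $\mathbb C^2$.

**Theorem 2.2.** *For every $a>-1$ and all $s,t\in\mathbb C$,*
$$\mathcal D_a(s,t)=\sum_{k=0}^\infty\frac{(\nu^2s)^k}{k!\,(1+\nu)_k}\;p_k\!\left(\frac{\nu^2t}s\right), \tag{6}$$
*where the $k$-th term is read as a homogeneous polynomial in $(s,t)$. If $s\ge0$ and $t\ge-(a+2)^2s/4$, then*
$$\mathbb E\exp\big(-\tfrac12(sT_a+tK_a)\big)=\mathcal D_a(s,t)^{-1/2}. \tag{7}$$

The proof starts from the classical Riccati equation for quadratic functionals of a Gaussian diffusion, see for example Lototsky and Moers (2015). We linearise it as in the compound matrix method of Ng and Reid (1979). The point is that the resulting system reduces to the recurrence (4).

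*Proof.* Let $G$ be a centred Gaussian element of a Hilbert space with covariance operator $\mathcal S$, and let $m$ be a fixed element. Diagonalising $\mathcal S$ gives
$$\mathbb E\,e^{-x\|G+m\|^2/2}=\det(I+x\mathcal S)^{-1/2}\exp\big(-\tfrac x2\langle m,(I+x\mathcal S)^{-1}m\rangle\big),\qquad x\ge0. \tag{8}$$
For $(s,t)$ as in (7), the operator $sI+t\mathcal V^*\mathcal V$ is nonnegative by (2). Write it as $J^*J$. Then $sT_a+tK_a=\|JZ\|^2$. The covariance operator $J\mathcal KJ^*$ of $JZ$ has the same nonzero eigenvalues, with multiplicities, as $\mathcal K^{1/2}J^*J\mathcal K^{1/2}=s\mathcal K+t\mathcal B$. So (8) gives (7).

The entire function $\mathcal D_a$ is the sum of its homogeneous components, which are polynomials. To prove (6), it therefore suffices to fix $s,t>0$ and find the Taylor coefficients of $d(x)=\mathcal D_a(xs,xt)$.

*Step 1: a Riccati equation.* Consider the time-homogeneous diffusion
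$$\mathrm dU_y=-\tfrac12U_y\,\mathrm dy+\mathrm dW_y,\qquad \mathrm dV_y=(U_y-\tfrac12V_y)\,\mathrm dy,\qquad (U_0,V_0)=(u,v).$$
Its solution satisfies $e^{-y/2}U_y=Z(y)+ue^{-y}$ and $e^{-y/2}V_y=R(y)+(v+uy)e^{-y}$. Put
$$Q_y=\int_0^ye^{-bw}(sU_w^2+tV_w^2)\,\mathrm dw,\qquad \Phi(x,u,v)=\mathbb E\,e^{-xQ_\infty/2}.$$
Apply (8) in $\mathbb H_a\oplus\mathbb H_a$ with $G=(\sqrt sZ,\sqrt tR)$. The shift $m$ is linear in $(u,v)$, so
$$\Phi(x,u,v)=d(x)^{-1/2}\exp\big(-\tfrac12(A_1u^2+2A_2uv+A_3v^2)\big),$$
where the $A_i=A_i(x)$ are analytic in a neighbourhood of $[0,\infty)$.

By the Markov property, $e^{-xQ_y/2}\Phi(xe^{-by},U_y,V_y)$ is a martingale in $y$, so its drift in Itô's formula vanishes. For $y>0$ the pair $(U_y,V_y)$ has a positive density on $\mathbb R^2$. Writing $\delta=bx\,\partial_x$, we conclude that for all $x>0$ and all $u,v$,
$$-\delta\Phi+\tfrac12\Phi_{uu}-\tfrac u2\Phi_u+\big(u-\tfrac v2\big)\Phi_v-\tfrac x2(su^2+tv^2)\Phi=0 .$$
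Divide by $\Phi$ and compare the coefficients of $1,u^2,uv,v^2$. This gives $\delta d=A_1d$ and
$$\delta A_1=sx-A_1^2-A_1+2A_2,\qquad \delta A_2=A_3-A_1A_2-A_2,\qquad \delta A_3=tx-A_2^2-A_3 .$$

*Step 2: linearisation.* For $A_4=A_1A_3-A_2^2$, these equations imply
$$\delta A_4=sxA_3+txA_1-(A_1+2)A_4 .$$
The functions $G_i=A_id$ therefore satisfy the linear system
$$\delta d=G_1,\qquad(\delta+1)G_1=2G_2+sxd,\qquad(\delta+1)G_2=G_3,$$
$$(\delta+1)G_3=G_4+txd,\qquad(\delta+2)G_4=sxG_3+txG_1 .$$
We eliminate $G_1,G_3,G_4$, using $\delta(xd)=x(\delta+b)d$, and obtain
$$2G_2=\delta(\delta+1)d-sxd, \tag{9}$$
$$(\delta+2)(\delta+1)^2G_2=sx(\delta+1)G_2+tx(2\delta+b+2)d. \tag{10}$$

*Step 3: the recurrence.* Put $\pi_k=(\nu^2s)^k/(k!\,(1+\nu)_k)$, so that $bk(bk+1)\pi_k=s\pi_{k-1}$. Write
$$d(x)=\sum_k\pi_kw_kx^k,\qquad 2G_2(x)=\sum_k\beta_kx^k,$$
and note that $w_0=1$ and $\delta x^k=bk\,x^k$. By (9) we have $\beta_0=0$ and, for $k\ge1$,
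$$\beta_k=s\pi_{k-1}(w_k-w_{k-1})=bk(bk+1)\pi_k(w_k-w_{k-1}).$$
The coefficient of $x^{k+1}$ in (10) gives
$$(bk+b+2)(bk+b+1)^2\beta_{k+1}=s(bk+1)\beta_k+2t(2bk+b+2)\pi_kw_k .$$
Insert the first expression for $\beta_{k+1}$ and the second for $\beta_k$, and divide by $sb^3\pi_k$. The result is (4) for the sequence $(w_k)$, with $\xi=\nu^2t/s$. Hence $w_k=p_k(\nu^2t/s)$. ∎

**Remark 2.3.**

1. Since $p_k(0)=1$, we have $\mathcal D_a(-s,0)=\Gamma(1+\nu)(\nu\sqrt s)^{-\nu}J_\nu(2\nu\sqrt s)$. The case $t=0$ thus recovers the eigenvalues of Baringhaus and Henze (2008).

2. The $p_k$ are orthogonal with respect to a positive density on $\xi<-h^2$. In (6) this half-line is $t/s<-(a+2)^2/4$. By (2) and (3), it is exactly the range in which the form $s\|f\|^2+t\|\mathcal Vf\|^2$ is indefinite.

3. All mixed cumulants follow from the expansion of $\log\mathcal D_a$. For $a=1$, the variances of $T_1$ and $K_1$ are $1/45$ and $178/91125$, and their covariance is $13/2025$. The pairs $(T_1,K_1)$, $(T_1,C_1)$ and $(C_1,K_1)$ have correlations $0.974$, $0.954$ and $0.861$.

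## 3 Eigenvalues and lower tail probabilities

Each of $T_a$, $C_a$ and $K_a$ is distributed as $\sum_j\lambda_jN_j^2$ with iid. standard normal $N_j$. We denote the three decreasing sequences of weights by $\lambda_j^T$, $\lambda_j^C$ and $\lambda_j^K$. They are the positive eigenvalues of the nonnegative operators $\mathcal K$, $\mathcal K-b\mathcal B$ and $\mathcal B$.

### 3.1 The eigenvalue problem for Klar's test

The $\lambda_j^K$ are also the positive eigenvalues of the covariance operator $\mathcal V\mathcal K\mathcal V^*$ of $R$. Its kernel is
$$k_1(x,y)=e^{-x-y}\int_0^{\min(x,y)}(x-u)(y-u)e^u\,\mathrm du=(|x-y|+2)e^{-\max(x,y)}-(xy+x+y+2)e^{-x-y},$$
which is the kernel in Theorem 2.1 of Klar (2001).

**Theorem 3.1.** *For every $a>-1$, the eigenvalues $\lambda_j^K$ are simple. They are exactly the positive solutions $\lambda$ of*
$${}_1F_4\left(\begin{matrix}\nu+\frac12\\ 2\nu+1,\ \nu+1,\ \nu+1,\ \nu+1\end{matrix};-\frac{4\nu^4}\lambda\right)=0. \tag{11}$$
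*An eigenfunction of $\mathcal V\mathcal K\mathcal V^*$ for such a $\lambda$ is $\psi(0)\phi-\phi(0)\psi$, where*
$$\phi(x)=\sum_{k=0}^\infty c_ke^{-(1+bk)x},\qquad\psi(x)=\sum_{k=0}^\infty c_k\Big(bx+\sum_{j=1}^k\Big(\frac2j+\frac2{j+\nu}\Big)\Big)e^{-(1+bk)x},\qquad c_k=\frac{(\nu^4/\lambda)^k}{k!^2\,(1+\nu)_k^2}.$$

*Proof.* At $s=0$, only the leading coefficient of $p_k$ contributes to (6). Hence
$$\mathcal D_a(0,t)=\sum_{k=0}^\infty\frac{(k+2\nu+1)_k}{k!\,(1+\nu)_k^4}(\nu^4t)^k .$$
The duplication formula gives $(k+2\nu+1)_k=4^k(\nu+\frac12)_k(\nu+1)_k/(2\nu+1)_k$. So the left-hand side of (11) equals $\det(I-\mathcal B/\lambda)$, and this identifies the eigenvalues.

Let $f$ be an eigenfunction for $\lambda>0$. Since $k_1(x,x)\le2e^{-x}$, the Cauchy–Schwarz inequality gives $f(x)=O(e^{-x/2})$. By Fubini's theorem,
$$\lambda e^xf(x)=\int_0^x(x-u)e^u\int_u^\infty(y-u)e^{-by}f(y)\,\mathrm dy\,\mathrm du .$$
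Thus $f$ is smooth, and with $D=\mathrm d/\mathrm dx$,
$$\lambda D^2(D+1)^2f=e^{-bx}f,\qquad f(0)=f'(0)=0. \tag{12}$$

For $\eta$ near $0$ put
$$\phi_\eta(x)=\sum_{k=0}^\infty\frac{(\nu^4/\lambda)^k}{(1+\eta)_k^2(1+\nu+\eta)_k^2}\,e^{-(1+b(k+\eta))x}.$$
Termwise differentiation gives
$$\lambda D^2(D+1)^2\phi_\eta-e^{-bx}\phi_\eta=\lambda b^4\eta^2(\eta+\nu)^2e^{-(1+b\eta)x}.$$
The right-hand side has a double zero at $\eta=0$. Hence $\phi=\phi_0$ and $\psi=-\partial_\eta\phi_\eta|_{\eta=0}$ are linearly independent solutions of the differential equation.

In the variable $e^{-bx}$, that equation has a regular singular point at $0$ with exponents $0,0,\nu,\nu$. By Frobenius' method, $\phi$ and $\psi$ are completed to a basis by two solutions that are asymptotically equal to $1$ and $x$ as $x\to\infty$. Since $f$ tends to zero, it lies in the span of $\phi$ and $\psi$. All $c_k$ are positive, so $\phi(0)>0$. The condition $f(0)=0$ now determines $f$ up to a constant factor, which proves both simplicity and the formula. ∎

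For the Cramér–von Mises statistic, the $\lambda_j^C$ are the positive roots of $\mathcal D_a(-1/\lambda,b/\lambda)=0$. The Wilson polynomials are then evaluated at $\xi=-\nu$, where $\{h+\kappa,h-\kappa\}=\{1,\nu\}$. Table 1 lists some roots of (11).

| $a$ | 0 | 0.5 | 1 | 1.5 | 2 |
|---|---|---|---|---|---|
| $\lambda_1^K$ | 0.19493 | 0.069653 | 0.030950 | 0.015816 | 0.0089146 |
| $\lambda_2^K$ | 0.034851 | 0.010448 | 0.0041688 | 0.0019805 | 0.0010589 |

*Table 1: The two largest eigenvalues for Klar's test.*

These values agree with Table 5 of Ebner, Jiménez-Gamero and Milošević (2024). For $a=1$, their Rayleigh–Ritz lower bounds are $0.03095012$ and $0.00416876$, while (11) gives $0.03095012$ and $0.00416879$.

### 3.2 Lower tail probabilities

By Theorem 1.1, the statistics $T_{n,a}+cK_{n,a}$ with $c\ge-(a+2)^2/4$ are nonnegative. This family contains the mean residual life test ($c=0$) and the Cramér–von Mises test ($c=-b$).

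**Theorem 3.2.** *Let $c>-(a+2)^2/4$, $\kappa=\nu\sqrt{c+(a+2)^2/4}$ and $m=\nu^2/\varepsilon$. As $\varepsilon\downarrow0$,*
$$\mathbb P(T_a+cK_a\le\varepsilon)\sim\frac{2\,\Gamma(h+\kappa)^2}{\pi^{1/4}\,\Gamma(2h)^2\,\Gamma(2\kappa)^{1/2}}\;m^{\nu+1/4-\kappa}\,e^{-m/2}.$$
*For $c=-(a+2)^2/4$, the formula holds with $\kappa=0$ and $\Gamma(2\kappa)$ replaced by $2\log m$.*

*Proof.* We first find the asymptotics of $p_k=p_k(\nu^2c)$. Both factors in (5) have nonnegative coefficients. Those of the first are positive and asymptotic to $\Gamma(2h)k^{2\kappa-1}/\Gamma(h+\kappa)^2$. In particular, $p_k>0$.

For $\kappa>0$, the coefficients of the second factor are $O(k^{-1-2\kappa})$, and by Gauss's formula they sum to $\Gamma(2h)\Gamma(2\kappa)/\Gamma(h+\kappa)^2$. Splitting the convolution at $k/2$ yields
$$\ell_k:=\frac{(1/2)_k}{(1+\nu)_k}\,p_k\sim\frac{\Gamma(2h)^4\,\Gamma(2\kappa)}{\sqrt\pi\,\Gamma(h+\kappa)^4}\,k^{2\kappa-2\nu-3/2}. \tag{13}$$
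For $\kappa=0$ the two factors coincide. Since $\sum_{0<j<k}1/(j(k-j))\sim2k^{-1}\log k$, relation (13) then holds with $2\log k$ in place of $\Gamma(2\kappa)$.

Put $x=m^2/\nu^2$. By (6),
$$\mathcal D_a(x,cx)=\sum_{k=0}^\infty\ell_k\frac{(2m)^{2k}}{(2k)!}.$$
Let $M$ and $\sigma^2$ be the mean and variance of $k$ under the probability weights proportional to these terms. Without the factor $\ell_k$, the variable $2k$ would be Poisson with mean $2m$, conditioned to be even. Under that law the event $|k-m|>m^{2/3}$ is negligible, even after multiplication by powers of $k$ and $m$. On its complement, $\ell_k/\ell_{\lfloor m\rfloor}\to1$ uniformly by (13). Therefore
$$\mathcal D_a(x,cx)\sim\tfrac12\ell_{\lfloor m\rfloor}e^{2m},\qquad M=m+o(\sqrt m),\qquad\sigma^2\sim m/2. \tag{14}$$

We now use the following theorem of Lifshits (1997). Let $S=\sum_{j\ge1}\lambda_jN_j^2$ with positive summable weights, and let $\Lambda(u)=\log\mathbb Ee^{-uS}$. If $u=u(\varepsilon)$ satisfies $(u\Lambda'(u)+u\varepsilon)/\sqrt{u^2\Lambda''(u)}\to0$ as $\varepsilon\downarrow0$, then
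$$\mathbb P(S\le\varepsilon)\sim\big(2\pi u^2\Lambda''(u)\big)^{-1/2}e^{\Lambda(u)+u\varepsilon}.$$

The theorem applies to $S=T_a+cK_a$, which has infinitely many positive weights because all $p_k$ are positive. Here $\Lambda(u)=-\frac12\log\mathcal D_a(2u,2cu)$. At $u=x/2$ we have
$$u\varepsilon=m/2,\qquad u\Lambda'(u)=-M/2,\qquad u^2\Lambda''(u)=(M-\sigma^2)/2\sim m/4 .$$
The condition on $u$ holds by (14). Inserting (13) and (14) completes the proof. ∎

**Remark 3.3.** For $a=1$ and $c=0$ we recover the formula $\sqrt{8/\pi}\,e^{-1/(8\varepsilon)}$ of Anderson and Darling (1952). For $a=1$ and $c=-2$ we obtain $4\pi^{-3/2}\varepsilon^{-1/2}e^{-1/(8\varepsilon)}$; this case belongs to the Durbin processes treated by Petrova (2017). Theorem 3.2 shows that the power of $\varepsilon$ varies continuously with $c$, while the exponential factor does not depend on $c$.

## 4 Asymptotic Bahadur efficiencies

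In this section let $a\ge0$. Let $g(\cdot;\vartheta)$ be a family of densities with finite third moments and means $\mu(\vartheta)$, where $g(\cdot;0)$ is standard exponential. Put
$$r_\vartheta(y)=\mathbb E_\vartheta\big(X_1/\mu(\vartheta)-y\big)_+-e^{-y}.$$
The argument of Lemma 2.1, with the law of large numbers in $\mathbb H_0$ replacing the central limit theorem, gives $z_n\to r_\vartheta+r_\vartheta'$ in $\mathbb H_a$. Here a prime denotes differentiation in $y$. Thus $T_{n,a}/n$, $C_{n,a}/n$ and $K_{n,a}/n$ converge in probability to $\|r_\vartheta+r_\vartheta'\|^2$, $\|r_\vartheta'\|^2$ and $\|r_\vartheta\|^2$.

We call the family *regular* if, as $\vartheta\downarrow0$,

- $r_\vartheta/\vartheta\to\rho$ and $r_\vartheta'/\vartheta\to\rho'$ in $\mathbb H_a$ for some $\rho\ne0$, and
- twice the Kullback–Leibler distance from $g(\cdot;\vartheta)$ to $H_0$ is asymptotic to $KL(g)\vartheta^2$, with $0<KL(g)<\infty$.

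The local approximate Bahadur efficiencies, in the sense of Ebner (2022, Section 4) and Cuparić, Milošević and Obradović (2019), are then
$$\mathrm{eff}_T=\frac{\|\rho+\rho'\|^2}{\lambda_1^T\,KL(g)},\qquad \mathrm{eff}_C=\frac{\|\rho'\|^2}{\lambda_1^C\,KL(g)},\qquad \mathrm{eff}_K=\frac{\|\rho\|^2}{\lambda_1^K\,KL(g)} .$$

**Theorem 4.1.** *Put $\alpha=\lambda_1^C/\lambda_1^T$ and $\beta=b\lambda_1^K/\lambda_1^T$.*

*(i) We have $\alpha+\beta>1$, and every regular family satisfies*
$$\mathrm{eff}_T=\alpha\,\mathrm{eff}_C+\beta\,\mathrm{eff}_K>\min(\mathrm{eff}_C,\mathrm{eff}_K).$$

*(ii) Over all regular families, the set of values of $\mathrm{eff}_K/\mathrm{eff}_T$ is the open interval*
$$\Big(0,\ \frac{4\lambda_1^T}{(a+2)^2\lambda_1^K}\Big).$$

*Proof.* (i) Passing to the limit in (1) gives $\|\rho+\rho'\|^2=\|\rho'\|^2+b\|\rho\|^2$, which is the linear relation. It remains to show that $\alpha+\beta>1$.

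Let $f$ be a unit eigenfunction of $\mathcal K$ for $\lambda_1^T$. Then
$$\lambda_1^T=\langle f,(\mathcal K-b\mathcal B)f\rangle+b\langle f,\mathcal Bf\rangle\le\lambda_1^C+b\lambda_1^K .$$
Suppose equality holds. Then $\mathcal Bf=\lambda_1^Kf$. Applying $\mathcal V\mathcal K^{1/2}$ shows that $\tilde f=\mathcal Vf$ is an eigenfunction of $\mathcal V\mathcal K\mathcal V^*$. By (12), $D^2(D+1)^2\tilde f$ vanishes at $0$.

The equation $\mathcal Kf=\lambda_1^Tf$ gives $f(0)=0$ and
$$\lambda_1^TD(D+1)f=-e^{-bx}f .$$
Differentiate this once, substitute $f=(D+1)\tilde f$ on the left, and set $x=0$. We find $f'(0)=0$. Uniqueness for the second-order equation forces $f=0$, a contradiction.

(ii) The ratio equals $(\lambda_1^T/\lambda_1^K)\,\|\rho\|^2/\|\rho+\rho'\|^2$. Since $\rho=\mathcal V(\rho+\rho')$, it lies in the stated interval by (2).

Conversely, let $0\ne\rho\in C_c^\infty(0,\infty)$. For small $\vartheta$, the functions $e^{-y}+\vartheta\rho''(y)$ are densities with mean one. They form a regular family with $r_\vartheta=\vartheta\rho$. By (3), every value in the interval is attained. ∎

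For $a=0,1,2$, formula (6) gives $\lambda_1^C\approx0.09051$, $0.04202$ and $0.02682$. For $a=1$, Theorem 4.1 reads
$$\mathrm{eff}_T\approx0.415\,\mathrm{eff}_C+0.611\,\mathrm{eff}_K,$$
and the upper endpoint in (ii) is about $1.455$. So the mean residual life test always retains more than 68% of the efficiency of Klar's test, whereas there is no such bound in the other direction.

Table 2 covers the five alternatives of Ebner (2022). The columns for $T$ agree with the values reported there up to rounding. In three of the fifteen cases, the mean residual life test is better than both of its summands.

| Alt. | $C_0$ | $T_0$ | $K_0$ | $C_1$ | $T_1$ | $K_1$ | $C_2$ | $T_2$ | $K_2$ |
|---|---|---|---|---|---|---|---|---|---|
| Weibull | 0.726 | 0.722 | 0.672 | 0.807 | 0.834 | 0.817 | 0.836 | 0.865 | 0.868 |
| Gamma | 0.580 | 0.517 | 0.453 | 0.700 | 0.672 | 0.625 | 0.764 | 0.754 | 0.722 |
| LFR | 0.691 | 0.918 | 0.962 | 0.588 | 0.731 | 0.798 | 0.510 | 0.592 | 0.657 |
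| EMNW(3) | 0.863 | 0.765 | 0.668 | 0.957 | 0.940 | 0.889 | 0.971 | 0.987 | 0.974 |
| Makeham | 0.921 | 0.918 | 0.855 | 0.925 | 0.987 | 0.987 | 0.886 | 0.948 | 0.982 |

*Table 2: Local approximate Bahadur efficiencies, computed from Appendix A. The subscript is the value of $a$.*

## 5 Conclusions and Outlook

The three tests are tied together by the identity (1), and the single series (6) describes their joint limit law. In particular, the eigenvalues for Klar's test are the roots of one hypergeometric equation, just as those for the mean residual life test come from one Bessel function.

Two questions remain open. First, we proved simplicity of the eigenvalues for $K_a$ only, and we do not know whether it holds for every nonnegative combination $T_a+cK_a$. Second, the construction has a discrete counterpart for the geometric distribution. It would be interesting to know whether Askey–Wilson polynomials play the role of the $p_k$ there.

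## A Formulas for the efficiencies in Table 2

The families are parametrised as in Ebner (2022, Section 4). Let $\gamma$ be Euler's constant and $E_1(y)=\int_y^\infty u^{-1}e^{-u}\,\mathrm du$.

| Alternative | $\rho(y)$ | $KL(g)$ |
|---|---|---|
| Weibull | $\big(y-(1+y)(\log y+\gamma)\big)e^{-y}-E_1(y)$ | $\pi^2/6$ |
| Gamma | $(\log y+\gamma-y)e^{-y}+(1-y)E_1(y)$ | $\pi^2/6-1$ |
| Linear failure rate (LFR) | $-y^2e^{-y}/2$ | $1$ |
| Exponential mixture with negative weights, EMNW(3) | $-(2y-1+e^{-2y})e^{-y}/3$ | $16/45$ |
| Makeham | $-(y-1+e^{-y})e^{-y}/2$ | $1/12$ |

In the last three cases the squared norms are rational functions of $a$. In the first two they were evaluated by quadrature.
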